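\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf Honest Inference for Principal Component Regression Using\\[4pt]
Incomplete and Noisy Hilbert-Space-Valued Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract:}
We study inference for the leading eigenvalues $\lambda_j$ of an $L^2$-valued covariate, and for the coefficients of a regression on a fixed number of its principal components. Each of $n$ subjects is measured with noise at $r\ge2$ locations drawn from a known nonatomic distribution. Confidence intervals must be valid without any smoothness assumption: only a bound on sixth moments and a lower bound $\sigma_0^2$ on the noise variance $\sigma^2$ are known. At every nondegenerate Gaussian law that has distinct leading eigenvalues and lies well inside the moment bound, we prove that the shortest such interval has length of order
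\[
\frac1{\sqrt n}+\inf_{N\ge0}\Big\{\sum_{j>N}\lambda_j+\frac1r\sqrt{\frac Nn}\Big\}+(\sigma^2-\sigma_0^2),
\]
whenever this quantity is small. The upper bound does not need Gaussianity. At these Gaussian laws, with known noise variance, root-$n$ intervals exist if and only if $\sum_{j>Cr^2}\lambda_j=O(n^{-1/2})$ for some $C$. For bounded $r$ they exist only when the covariance has finite rank. Our procedure estimates Fredholm determinants and uses a diagnostic for the projection error. With a fixed basis it adapts to polynomial eigenvalue decay without logarithmic loss, provided the basis approximates the covariate at the order of the eigenvalue tail. When $r\to\infty$, the diagnostic can also certify first-order equivalence with the complete-data estimator.

\section{Introduction}

Biomedical studies often relate a clinical outcome to an image or a curve, together with a few ordinary covariates. The image is typically reduced to its leading principal components, and conclusions rest on confidence intervals for the resulting regression coefficients. In practice, however, it is recorded at finitely many locations and with error. Variation at scales that the measurements do not resolve can change the principal components, and hence the coefficients. The usual remedy is to assume enough smoothness for this variation to be negligible. This paper asks how far the data can take the place of that assumption.

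We consider the setting of Li, Hoch and Kosorok (2025). Let $Y\in\R$ be a response, $X\in\R^d$ a Euclidean covariate, and $Z$ a random element of a Hilbert space $\mathcal H$, with covariance eigenpairs $(\lambda_j,\phi_j)$. For fixed $m$, the target of their Hilbert-Space Principal Component Regression (HS-PCR) is the best linear predictor of $Y$ of the form
\begin{equation}\label{eq:target}
\alpha_0+\beta_0^\top X+\sum_{j=1}^m\gamma_{0j}\langle\phi_j,Z\rangle .
\end{equation}
Li et al.\ project $Z$ onto a finite-dimensional subspace and obtain root-$n$ inference when the mean squared projection error is $o(n^{-1})$. They also give a diagnostic that checks this condition from the data, so that smoothness need not be taken on trust. Both results require completely observed $Z$, and they pose the extension of the diagnostic and the inferential theory to incomplete or noisy observations as an open direction.

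For complete observations, the limit theory of principal components goes back to Dauxois et al.\ (1982). For discrete and noisy observations, Yao et al.\ (2005) and Li and Hsing (2010) studied pooled smoothing estimators. Hall et al.\ (2006) showed that the eigenvalues of a smooth process are root-$n$ estimable from a bounded number of measurements per curve. Zhou et al.\ (2025) treated diverging indices, and Yan and Yao (2026) found minimax rates for eigenfunctions and principal subspaces. Bourarach et al.\ (2026) and Holzmann and Wilk (2026) studied minimax rates on a common grid. Cai et al.\ (2026) developed eigenvalue intervals and eigenfunction bands for designs ranging from sparse to dense. All of these results for discrete data assume smoothness of the covariance or of its eigenfunctions.

A separate literature studies honest confidence sets, whose coverage holds uniformly over a large model. Honest intervals often cannot exploit smoothness that is present but not assumed (Low, 1997; Cai and Low, 2004; Barber, 2020). Confidence balls for a regression function can do so to a limited extent when the noise variance is known (Li, 1989; Baraud, 2004). Closest in spirit to our work, Carpentier et al.\ (2018) showed that adaptive confidence sets in matrix completion depend on a known noise variance or on repeated entries, and Carpentier et al.\ (2019) exploited positivity in quantum tomography. We are not aware of corresponding results for the principal components of discretely observed functions.

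It is therefore not known whether useful intervals for the eigenvalues and for the coefficients in (\ref{eq:target}) exist when smoothness is not assumed, or how many measurements they require. We answer both questions for measurements at independent locations from a known distribution, given a bound on sixth moments and a lower bound on the noise variance. We make three contributions.

First, we determine the length of the shortest honest interval, up to constants, at each nondegenerate Gaussian law well inside the moment bound (Theorem \ref{thm:main}). It is the quantity displayed in the abstract, as long as that quantity is small. Its order depends on the covariate only through the eigenvalues, with no condition on their decay or on the regularity of the eigenfunctions. For example, if the noise variance is known and $\lambda_j\asymp j^{-p}$, root-$n$ intervals exist exactly when $r\gtrsim n^{1/(4p-4)}$. If $r$ is bounded, they fail to exist at every such law of infinite rank, however smooth, although root-$n$ point estimation may be possible.

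Second, we construct intervals that attain this length when the candidate subspaces are well chosen (Theorems \ref{thm:error} and \ref{thm:interval}). They have finite-sample coverage for any candidate subspaces, and the resolution is selected by a diagnostic. The construction estimates the Fredholm determinant of the covariance operator. On an $N$-dimensional subspace, its stochastic error is of order at most $\{(1+N/r^2)/n\}^{1/2}$, even if $N$ exceeds the total number $nr$ of measurements.

Third, when $r\to\infty$ and $N=o(r^2)$, we show that passing the diagnostic certifies first-order equivalence with the complete-data estimator (Theorem \ref{thm:oracle}). For our targets the projection error only needs to be $o(n^{-1/2})$.

Section \ref{sec:det} develops the estimator and the diagnostic. Section \ref{sec:inf} contains the confidence intervals, their optimality, and the comparison with complete data. Section \ref{sec:conc} discusses limitations. All proofs are in the supplemental material.

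\section{Determinant-based PCA from incomplete and noisy measurements}\label{sec:det}

\subsection{Observation Framework: Assumptions and Targets}

Let $(\Omega,\nu)$ be a known probability space for which $\mathcal H=L^2(\nu)$ is separable. Let $Z$ be a jointly measurable process on $\Omega$, and put $T=(Y,X^\top)^\top$. For subject $i=1,\ldots,n$ we observe $T_i$ and the pairs $(S_{ik},W_{ik})$, where
\[
W_{ik}=Z_i(S_{ik})+\varepsilon_{ik},\qquad k=1,\ldots,r,\quad r\ge2 .
\]
The $(T_i,Z_i)$ are i.i.d.\ copies of $(T,Z)$, the locations $S_{ik}$ are i.i.d.\ from $\nu$, and the errors $\varepsilon_{ik}$ are i.i.d.\ with mean zero and variance $\sigma^2$. These three families are independent. We write $P$ for the law of $(T,Z,\varepsilon)$.

Let $\mu$ and $V$ be the mean and covariance operator of $Z$, and let $U_j=\lambda_j^{-1/2}\langle\phi_j,Z-\mu\rangle$ be the standardized scores. Define
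\[
\Sigma=\Cov(T),\qquad B_j=\Cov(T,U_j)\Cov(T,U_j)^\top,\qquad \Gamma=\Sigma-\sum_{j=1}^mB_j .
\]
For known constants $M<\infty$ and $\sigma_0\ge0$, the model $\mathcal P$ consists of all laws satisfying the following conditions.

\smallskip\noindent(A1) (Sixth moments) The error $\varepsilon$, each coordinate of $T$, and $Z(s)$ for $\nu$-almost every $s$, have sixth moment at most $M^6$.

\smallskip\noindent(A2) (Noise floor) $\sigma^2\ge\sigma_0^2$.

\smallskip\noindent(A3) (Identifiability) $\lambda_1>\cdots>\lambda_m>\lambda_{m+1}$, and the block $\Gamma_{XX}$ is invertible.

\smallskip\noindent
Assumption (A3) only serves to define the targets, and the gaps may be arbitrarily small within $\mathcal P$. Partialling the scores out of (\ref{eq:target}) gives
\begin{equation}\label{eq:coef}
\beta_0=\Gamma_{XX}^{-1}\Gamma_{XY},\qquad
\gamma_{0j}^2=\lambda_j^{-1}(1,-\beta_0^\top)B_j(1,-\beta_0^\top)^\top .
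\end{equation}
Throughout, the target $\vartheta=\vartheta(P)$ is an eigenvalue $\lambda_j$, a coordinate of $\beta_0$, or $\gamma_{0j}^2$, where $j\le m$. The square removes the arbitrary sign of $\phi_j$. Unless stated otherwise, $C$ denotes a constant that depends only on $M$ and $d$ and may change from line to line.

\subsection{Representation by Fredholm Determinants}

For a square matrix or trace-class operator $Q$, let $e_k(Q)$ be the $k$th elementary symmetric function of its eigenvalues, so that $\det(I-zQ)=\sum_{k\ge0}(-z)^ke_k(Q)$. If $Q$ is positive semi-definite, then
\begin{equation}\label{eq:ek}
0\le e_k(Q)\le(\tr Q)^k/k! .
\end{equation}
Let $\mathcal F\subset\R^{d+1}$ consist of the zero vector, the coordinate vectors, and the sums of two distinct coordinate vectors. A symmetric matrix is specified uniquely by the values of its quadratic form on $\mathcal F\setminus\{0\}$. For $f\in\mathcal F$, let $V_f$ be the covariance operator of $(Z,f^\top T)\in\mathcal H\oplus\R$, and set
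\[
c(P)=\{e_k(V_f):k\ge1,\ f\in\mathcal F\}.
\]
By (\ref{eq:ek}), $c(P)$ lies in the Banach space of real arrays $c=(c_{k,f})$ with norm
\[
\|c\|_*=\sum_{f\in\mathcal F}\sum_{k\ge1}\sqrt{k!}\,|c_{k,f}| .
\]

Each such array defines entire functions $D_f(z)=1+\sum_{k\ge1}(-z)^kc_{k,f}$. List the zeros $z_1,z_2,\ldots$ of $D_0$ with multiplicity and by increasing modulus, completing a finite list with $\infty$. If $|z_1|<\cdots<|z_m|<|z_{m+1}|$, then $z_1,\ldots,z_m$ are real and simple, and we define
\begin{equation}\label{eq:read}
\lambda_j(c)=\frac1{z_j},\qquad f^\top\Sigma(c)f=c_{1,f}-c_{1,0},\qquad
f^\top B_j(c)f=\frac{D_f(z_j)}{z_j^2D_0'(z_j)} .
\end{equation}
We call $c$ \emph{admissible} if, in addition, the resulting $\Gamma_{XX}(c)$ is invertible. In that case $\vartheta(c)$ is defined by (\ref{eq:coef}) and (\ref{eq:read}).

\begin{theorem}\label{thm:rep} (Determinant representation)
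The admissible arrays form an open set on which $c\mapsto\vartheta(c)$ is locally Lipschitz. For every $P\in\mathcal P$, the array $c(P)$ is admissible and $\vartheta\{c(P)\}=\vartheta(P)$.
\end{theorem}

\subsection{The Estimation Procedure and Its Error}

The procedure takes as input a tolerance $\tau\in[n^{-1/2},1]$ and a subspace $\mathcal S\subset\mathcal H$ of dimension $1\le N\le nr^2\tau^2$. Let $\psi=(\psi_1,\ldots,\psi_N)^\top$ be an orthonormal basis of $\mathcal S$, and let $\mathrm G$ be the orthogonal projector onto $\mathcal S$.

\smallskip\noindent{\bf Stage 1: Split-Half Projection Scores}

\noindent With $r'=\lfloor r/2\rfloor$, compute two estimates of the projection scores of each subject:
\[
A_i=\frac1{r'}\sum_{k=1}^{r'}W_{ik}\psi(S_{ik}),\qquad
A_i'=\frac1{r'}\sum_{k=r'+1}^{2r'}W_{ik}\psi(S_{ik}).
\]

\noindent{\bf Stage 2: Characteristic Polynomials}

\noindent For $f\in\mathcal F$, let $u$ stand for either $f^\top T$ or $(f^\top T,1)$. Append $u_i$ to both score vectors to get column vectors $a_i=(A_i,u_i)$ and $b_i=(A_i',u_i)$. Put $L=\lfloor\log(1/\tau)\rfloor$ and $(n)_k=n!/(n-k)!$. For $k\le L+1$, which implies $k\le n$, compute
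\[
\widehat e_k(u)=\frac{n^k}{(n)_k}\,e_k\Big(\frac1n\sum_{i=1}^na_ib_i^\top\Big).
\]

\noindent{\bf Stage 3: Centering and Parameter Recovery}

\noindent Set $\widehat c_{k,f}=\widehat e_{k+1}(f^\top T,1)-\widehat e_{k+1}(f^\top T)$ for $k\le L$, and $\widehat c_{k,f}=0$ for $k>L$. The difference removes the unknown mean. If $\widehat c$ is admissible, the estimator is $\widehat\vartheta=\vartheta(\widehat c)$.

\smallskip
The same scores give an estimate of the projection error. Define
\begin{equation}\label{eq:delta}
\delta=\E\|Z-\mathrm GZ\|^2+\sigma^2-\sigma_0^2,\qquad
\widehat\delta=\frac1n\sum_{i=1}^n\Big(\frac1r\sum_{k=1}^rW_{ik}^2-A_i^\top A_i'\Big)-\sigma_0^2 .
\end{equation}
Let $c^{\mathcal S}$ be the array $c(P)$ computed with $\mathrm GZ$ in place of $Z$.

\begin{theorem}\label{thm:error} (Error bounds on an arbitrary subspace)
Under (A1)--(A2),
\begin{itemize}
\item[(a)] $\E\|\widehat c-c^{\mathcal S}\|_*\le C\tau$;
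\item[(b)] $\|c^{\mathcal S}-c(P)\|_*\le C\delta$;
\item[(c)] $\E\widehat\delta=\delta$ and $\E|\widehat\delta-\delta|\le C\tau$.
\end{itemize}
\end{theorem}

\begin{remark} (Related constructions)
The matrix in Stage 2 is not symmetrized. Its summands therefore have rank one, which makes $\widehat e_k$ an unbiased $U$-statistic. Identities for expected determinants of this kind go back to van der Vaart (1965). Kong and Valiant (2017) estimated spectral moments by cyclic $U$-statistics, and Chun et al.\ (2024) used independent repetitions to remove noise from such products. Chen et al.\ (2021) showed that asymmetry reduces eigenvalue bias. Bordenave et al.\ (2022) controlled the spectrum of a heavy-tailed random matrix through its characteristic polynomial. What is needed here beyond these ideas is bound (a), which holds for every subspace and has no logarithmic factor.
\end{remark}

\subsection{Assessing Projection Accuracy: The Diagnostic}\label{sec:diag}

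For integers $0\le h\le\frac12\log_2n$, let $\tau_h=2^h/\sqrt n$, and let $\mathcal S_h$ be any nonzero subspace of dimension at most $4^hr^2$. These may be spline spaces over triangulations, or principal subspaces estimated from an independent sample. Let $\widehat c_h$, $\delta_h$ and $\widehat\delta_h$ be the quantities above for the input $(\tau_h,\mathcal S_h)$, and define
\[
\eta=\min_h(\delta_h+\tau_h),\qquad
\widehat\eta=\min_h\{\max(\widehat\delta_h,0)+\tau_h\}.
\]
By Theorem \ref{thm:error}, $\eta$ is the best error bound among the candidate subspaces. The diagnostic $\widehat\eta$ is its empirical version, and we select the smallest level $\widehat h$ that attains it.

\begin{theorem}\label{thm:diag} (Validity of the diagnostic)
For $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, $M$ and $d$, such that under (A1)--(A2), with probability at least $1-\alpha$,
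\[
\eta/C_\alpha\le\widehat\eta\le C_\alpha\eta\qquad\text{and}\qquad
\|\widehat c_{\widehat h}-c(P)\|_*<C_\alpha\widehat\eta .
\]
\end{theorem}

\begin{remark}
Single measurements reveal $\E\|Z\|^2+\sigma^2$, and pairs of measurements reveal $\E\|\mathrm GZ\|^2$. Because covariance operators are positive, the difference controls everything that the subspace misses. This is why Theorem \ref{thm:diag} needs no smoothness.
\end{remark}

\section{Honest inference for Hilbert-Space Principal Component Regression}\label{sec:inf}

\subsection{The Confidence Interval}

A random interval is \emph{honest} if it contains $\vartheta(P)$ with probability at least $1-\alpha$ under every $P\in\mathcal P$. Let $\mathcal I$ be the smallest closed interval containing
\[
\{\vartheta(c):\|c-\widehat c_{\widehat h}\|_*<C_\alpha\widehat\eta\},
\]
with $\mathcal I=\R$ if this ball contains an inadmissible array. Write $|\mathcal I|$ for its length.

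\begin{theorem}\label{thm:interval} (Honesty and length)
For every $n\ge1$, every $r\ge2$ and every choice of the subspaces $\mathcal S_h$, the interval $\mathcal I$ is honest. For each $P\in\mathcal P$ there are constants $C_P,\eta_P>0$, not depending on $n$, $r$, $\sigma_0$ or the subspaces, such that
\[
\Pr(|\mathcal I|\le C_P\eta)\ge1-\alpha\qquad\text{whenever }\eta\le\eta_P .
\]
\end{theorem}

\subsection{The Shortest Honest Interval}

We measure the difficulty of inference at a given law $P$ by the smallest median length that any honest procedure can have there:
\[
\mathcal L_{n,r}(P)=\inf\{\ell:\text{some honest interval has length at most $\ell$ with $P$-probability}\ge1/2\}.
\]
The competing procedures may be tailored to $P$, but they must keep their coverage on all of $\mathcal P$. Put
\[
\eta^*_{n,r}(P)=\frac1{\sqrt n}+\inf_{N\ge0}\Big\{\sum_{j>N}\lambda_j+\frac1r\sqrt{\frac Nn}\Big\}+(\sigma^2-\sigma_0^2).
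\]
For the lower bound we impose the following condition on the law at which the length is evaluated.

\smallskip\noindent(A4) (Nondegenerate Gaussian law) The variables $(Y,X,Z,\varepsilon)$ are jointly Gaussian, $\sigma>0$, $\Var(Y\mid X,Z)>0$, and (A1) holds with $M/3$ in place of $M$. If $\vartheta$ is a coordinate of $\beta_0$, then $\gamma_{0j}\ne0$ for some $j\le m$. If $\vartheta=\gamma_{0j}^2$, then $\gamma_{0j}\ne0$.

\smallskip\noindent The next theorem is our main result.

\begin{theorem}\label{thm:main} (Exact order of the shortest honest interval)
Let $0<\alpha<1/4$ and $P\in\mathcal P$. There are constants $C_1,C_2,\eta_0>0$, depending on $P$, $\vartheta$, $M$ and $\alpha$ but not on $n$, $r$ or $\sigma_0$, with the following properties.
\begin{itemize}
\item[(a)] $\mathcal L_{n,r}(P)\le C_2\,\eta^*_{n,r}(P)$ whenever $\eta^*_{n,r}(P)\le\eta_0$.
\item[(b)] If $\nu$ is nonatomic and $P$ satisfies (A4), then $\mathcal L_{n,r}(P)\ge C_1\,\eta^*_{n,r}(P)$ for all $n\ge1$ and $r\ge2$.
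\end{itemize}
\end{theorem}

\begin{remark} (Source of the lower bound)
At $r$ random locations, a sum of many small principal components is nearly indistinguishable from white noise with the same pointwise variance. White noise is in turn indistinguishable from a very rough process that puts a fixed fraction of its variance on a single score. That score may be correlated with the leading scores and with the outcome. The total variance of the undetectable tail can thus be turned into a bias of the same order.
\end{remark}

\begin{corollary}\label{cor:phase} (Measurements needed for root-$n$ inference)
Let $\nu$ be nonatomic, $\alpha<1/4$, and let $P\in\mathcal P$ satisfy (A4) with $\sigma=\sigma_0$. For $r=r_n\ge2$ and $n\to\infty$,
\[
\mathcal L_{n,r}(P)=O(n^{-1/2})\iff\sum_{j>Kr^2}\lambda_j=O(n^{-1/2})\ \text{ for some }K<\infty .
\]
In addition:
\begin{itemize}
\item[(i)] If $r$ is bounded, then $\mathcal L_{n,r}(P)=O(n^{-1/2})$ if and only if $V$ has finite rank.
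\item[(ii)] If $\lambda_j\asymp e^{-pj}$ with $p>0$, then $\mathcal L_{n,r}(P)\asymp n^{-1/2}(1+r^{-1}\sqrt{\log n})$.
\item[(iii)] If $\lambda_j\asymp j^{-p}$ with $p>1$, then $\mathcal L_{n,r}(P)\asymp n^{-1/2}+(nr^2)^{-(p-1)/(2p-1)}$. This is of order $n^{-1/2}$ exactly when $r\gtrsim n^{1/(4p-4)}$.
\end{itemize}
\end{corollary}

Part (a) of Theorem \ref{thm:main} is proved with subspaces aligned to the eigenfunctions of $P$. A fixed basis does equally well if it approximates $Z$ at the same order.

\begin{corollary}\label{cor:adapt} (Adaptation with a fixed basis)
Fix an orthonormal basis of $\mathcal H$. Let $\mathrm G_N$ project onto its first $N$ elements, and let $\mathcal S_h$ be the span of its first $4^hr^2$ elements. At every $P\in\mathcal P$ with $\sigma=\sigma_0$ and $\E\|Z-\mathrm G_NZ\|^2=O(N^{1-p})$ for some $p>1$,
\[
|\mathcal I|\lesssim n^{-1/2}+(nr^2)^{-(p-1)/(2p-1)}
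\]
with probability at least $1-\alpha$, for all large $n$ and all $r\ge2$. The procedure does not use $p$. Its length has optimal order whenever Corollary \ref{cor:phase}(iii) applies with the same $p$.
\end{corollary}

For example, Brownian motion on $[0,1]$ with the Haar basis has $p=2$. The optimal length is then $n^{-1/2}+(nr^2)^{-1/3}$, and root-$n$ intervals require $r\gtrsim n^{1/4}$.

\begin{remark} (Unknown noise variance)
If $\sigma>\sigma_0$, Theorem \ref{thm:main}(b) shows that honest intervals do not shrink to a point. Suppose, however, that one location per subject is measured twice. Then Theorem \ref{thm:main} holds with the term $\sigma^2-\sigma_0^2$ deleted, even if $\sigma_0=0$. For (a), replace $\sigma_0^2$ in $\widehat\delta$ by half the mean squared difference of the duplicates. This estimate of $\sigma^2$ is unbiased with standard deviation at most $Cn^{-1/2}$, so Theorem \ref{thm:error} holds with $\delta=\E\|Z-\mathrm GZ\|^2$. For (b), use the proof for $\sigma_0=\sigma$. The two covariance matrices in its Step 4 gain one row and column, remain bounded below by $\sigma^2I$, and still differ only in entries that belong to distinct locations.
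\end{remark}

\subsection{Certified Equivalence with Complete-Data HS-PCR}

The constant $C_\alpha$ is conservative. With enough measurements, the diagnostic supports a sharper conclusion. Let $\widetilde c$ be the array of the empirical distribution of the complete data $(T_i,Z_i)$. Then $\widetilde\vartheta=\vartheta(\widetilde c)$ is the usual estimator based on sample principal components and least squares. Let $\widehat c$ and $\widehat\delta$ be computed from the incomplete data, with $\tau=n^{-1/2}$ and a single subspace of dimension $N=N_n\ge1$. We say that the diagnostic \emph{passes} if $\sqrt n\,\widehat\delta\le t_n$.

\begin{theorem}\label{thm:oracle} (Certified equivalence)
Suppose that $N/r^2\to0$, $t_n\downarrow0$ and $t_n^{-2}(\sqrt N/r+n^{-1/4})\to0$.
\begin{itemize}
\item[(a)] For every $x>0$,
\[
\sup_{P\in\mathcal P}\Pr(\text{the diagnostic passes and }\sqrt n\|\widehat c-\widetilde c\|_*>x)\to0 .
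\]
At each fixed $P\in\mathcal P$, the same convergence holds with $|\widehat\vartheta-\widetilde\vartheta|$ in place of $\|\widehat c-\widetilde c\|_*$.
\item[(b)] If $P\in\mathcal P$ and $\sqrt n\,\delta\le t_n/2$ for all large $n$, then the diagnostic passes with probability tending to one, and $\sqrt n(\widehat\vartheta-\widetilde\vartheta)\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
Under (b), $\widehat\vartheta$ has the same limit distribution as the complete-data estimator. In the setting of Corollary \ref{cor:adapt}, suitable $N$ and $t_n$ exist whenever $r/n^{1/(4p-4)}\to\infty$, which matches the threshold in Corollary \ref{cor:phase}(iii). The projection error only has to be $o(n^{-1/2})$ because it enters Theorem \ref{thm:error}(b) linearly. The stronger $o(n^{-1})$ condition of Li et al.\ (2025) also gives root-$n$ convergence of the eigenfunctions in norm, which we do not claim.
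\end{remark}

\section{Conclusions and discussions}\label{sec:conc}

With a known design distribution, a moment bound, and information on the noise variance, principal component regression admits valid inference from incomplete and noisy measurements without smoothness assumptions. At nondegenerate Gaussian laws, the cost is determined by the tail of the spectrum and by $nr^2$. Root-$n$ intervals exist precisely when on the order of $r^2$ components explain all but $O(n^{-1/2})$ of the variance.

The results have several limitations. We identify orders of magnitude and not constants, and we have not studied numerical calibration. The lower bound is proved at Gaussian laws, and shorter intervals may exist at other laws. With a poorly chosen basis our interval remains valid but need not be optimal. Unknown design distributions, a growing number of components, and the coefficient of $X$ in the untruncated functional linear model remain open.

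\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.} 14, 3487--3524.

Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 1163--1181.

Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32, 1805--1840.

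Carpentier, A., Eisert, J., Gross, D. and Nickl, R. (2019). Uncertainty quantification for matrix compressed sensing and quantum tomography problems. In \emph{High Dimensional Probability VIII}, 385--430. Birkh\"auser.

Carpentier, A., Klopp, O., L\"offler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. \emph{Bernoulli} 24, 2429--2460.

Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.} 49, 435--458.

Chun, C., Chung, S. and Lee, D. D. (2024). Estimating the spectral moments of the kernel integral operator from finite sample matrices. arXiv:2410.17998.

Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \emph{J. Multivariate Anal.} 12, 136--154.

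Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Kato, T. (1995). \emph{Perturbation Theory for Linear Operators}. Springer.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.

Li, X., Hoch, M. and Kosorok, M. R. (2025). Linear regression using principal components from general Hilbert-space-valued covariates. arXiv:2504.16780.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} 38, 3321--3351.

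Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

van der Vaart, H. R. (1965). A note on Wilks' internal scatter. \emph{Ann. Math. Statist.} 36, 1308--1312.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.

Zhou, H., Wei, D. and Yao, F. (2025). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.
\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
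\renewcommand{\thetheorem}{S.\arabic{theorem}}

\begin{center}
{\large Supplemental Materials for ``Honest Inference for Principal Component Regression Using Incomplete and Noisy Hilbert-Space-Valued Covariates''}
\end{center}

This supplement proves all results of the paper. We write $\|\cdot\|_q$ for the $L^q$ norm of a real random variable, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm, and $\preceq$ for the positive semi-definite order.

\section{Technical Details}

\subsection{Proof of Theorem \ref{thm:rep}}

The function $D_f(z)$ is affine in $c$. Since $|z|^k/\sqrt{k!}\le e^{|z|^2/2}$, replacing $c$ by $c'$ changes it by at most $e^{|z|^2/2}\|c-c'\|_*$. By Cauchy's estimates, $(c,z)\mapsto D_f(z)$ is therefore smooth.

Let $c$ be admissible, and choose radii $\rho_j\in(|z_j|,|z_{j+1}|)$ for $j\le m$. By Rouch\'e's theorem, for every nearby array the function $D_0$ has exactly $j$ zeros in $|z|<\rho_j$ and none on the boundary. The strict ordering of the zeros thus persists. By the implicit function theorem, the simple zeros $z_1,\ldots,z_m$ are continuously differentiable in $c$. So are the quantities in (\ref{eq:read}) and (\ref{eq:coef}), and $\Gamma_{XX}(c)$ remains invertible nearby. This proves the first assertion.

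For $c=c(P)$ we have $D_0(z)=\prod_k(1-z\lambda_k)$, so $z_j=1/\lambda_j$. Also $c_{1,f}-c_{1,0}=\tr V_f-\tr V=f^\top\Sigma f$. The covariance of $f^\top T$ with $Z$ is $\sum_k\lambda_k^{1/2}\Cov(f^\top T,U_k)\phi_k$. The Schur complement formula gives
\[
\frac{D_f(z)}{D_0(z)}=1-zf^\top\Sigma f-z^2\sum_k\frac{\lambda_k\Cov(f^\top T,U_k)^2}{1-z\lambda_k}.
\]
Comparing residues at $z_j$ yields $D_f(z_j)/D_0'(z_j)=z_j^2f^\top B_jf$. The second assertion now follows from (A3). \qed

\subsection{Proof of Theorem \ref{thm:error}}

Fix $u$ as in Stage 2, and put $\kappa=1+N/r^2$, so that $\kappa\le2n\tau^2$. Let
\[
x=(\langle\psi_1,Z\rangle,\ldots,\langle\psi_N,Z\rangle,u),\qquad Q_u=\E xx^\top,\qquad w(s)=Z(s)^2+\sigma^2 .
\]
By (A1) and Jensen's inequality, $\E|x|^6\le C$ and $\|w(s)\|_3\le C$ for almost every $s$. Pad $\psi$ with zeros to the length of $x$, and let $G(s,t)=\psi(s)^\top\psi(t)$. Then $\iint G^2\,d\nu\,d\nu=\int|\psi|^2d\nu=N$.

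Given $(T,Z)$, the vectors $a$ and $b$ are i.i.d.\ with mean $x$. Since $r'\ge r/3$,
\begin{equation}\label{eq:theta}
\E(aa^\top\mid T,Z)\preceq\Theta:=xx^\top+\frac3rH,\qquad H=\int w\,\psi\psi^\top d\nu .
\end{equation}

\begin{lemma}\label{lem:cycle}
For every nonrandom orthogonal projection matrix $\Pi$,
\begin{align}
\E(b^\top\Pi a-x^\top\Pi x)^2&\le C(\sqrt N/r+N/r^2),\label{eq:one}\\
\big\|\det(b_i^\top\Pi a_j)_{i,j\le l}\big\|_2&\le l!\,(C\kappa)^{l/2},\qquad l\ge1.\label{eq:detl}
\end{align}
The bound (\ref{eq:detl}) also holds with $a_i=b_i=x_i$.
\end{lemma}

\begin{proof}
The conditional mean of $b^\top\Pi a$ is $x^\top\Pi x$. By (\ref{eq:theta}), its conditional variance is at most
\[
\tr(\Pi\Theta\Pi\Theta)-(x^\top\Pi x)^2\le\frac6r\int wg^2d\nu+\frac9{r^2}\|H\|_F^2,\qquad g=\psi^\top\Pi x .
\]
We have $\E\|H\|_F^2=\iint\E\{w(s)w(t)\}G(s,t)^2d\nu\,d\nu\le CN$. Moreover, $\int g^2d\nu\le|x|^2$, $g(s)^2\le|\psi(s)|^2|x|^2$, and $w\le\sqrt N+w^2/\sqrt N$. H\"older's inequality therefore gives
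\[
\E\int wg^2d\nu\le\sqrt N\,\E|x|^2+\frac1{\sqrt N}\int|\psi(s)|^2\,\E\{w(s)^2|x|^2\}\,d\nu(s)\le C\sqrt N .
\]
This proves (\ref{eq:one}). In particular, $\E(b^\top\Pi a)^2\le C\kappa$.

Put $K_i=a_ib_i^\top$. Up to sign, each of the $l!$ terms of the determinant is a product over the cycles of a permutation. The factors are independent, and a cycle of length $q$ contributes a copy of $\tr(\Pi K_1\cdots\Pi K_q)$. It suffices to bound the second moment of this trace by $(C\kappa)^q$. The case $q=1$ has just been treated. For $q\ge2$, let $\Phi=\E(K_1\otimes K_1)$, with $\otimes$ the Kronecker product. By independence,
\[
\E\{\tr(\Pi K_1\cdots\Pi K_q)\}^2=\tr\big[\{(\Pi\otimes\Pi)\Phi\}^q\big]\le\|\Phi\|_F^q .
\]
Conditional independence of the two halves and (\ref{eq:theta}) give
\[
\|\Phi\|_F^2=\E\{(a_1^\top a_2)^2(b_1^\top b_2)^2\}\le\|\tr(\Theta_1\Theta_2)\|_2^2,
\]
where
\begin{align*}
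\tr(\Theta_1\Theta_2)=(x_1^\top x_2)^2&+\frac3r\int\{w_1(\mathrm GZ_2)^2+w_2(\mathrm GZ_1)^2\}d\nu\\
&+\frac9{r^2}\iint w_1(s)w_2(t)G(s,t)^2d\nu\,d\nu .
\end{align*}
The first term has $L^2$ norm at most $\E|x|^4\le C$. Given $Z_2$, Minkowski's integral inequality bounds the conditional $L^2$ norm of $\int w_1(\mathrm GZ_2)^2d\nu$ by $C\|Z_2\|^2$. The second term thus has $L^2$ norm at most $C/r$. By the same inequality, the third has $L^2$ norm at most $CN/r^2$. Hence $\|\Phi\|_F\le C\kappa$, which proves (\ref{eq:detl}).

If $a_i=b_i=x_i$, the same argument applies with $\E(x^\top\Pi x)^2\le C$ and $\|\Phi\|_F^2=\E(x_1^\top x_2)^4\le C$.
\end{proof}

We use the Hoeffding decomposition in the following form (Serfling, 1980, Chapter 5). Let a $U$-statistic of order $k$ have a symmetric square-integrable kernel $g$, and let $g_l$ be the conditional expectation of $g$ given $l$ arguments. The centered statistic is a sum of $k$ terms. The $l$th term has $L^2$ norm at most $\binom kl\binom nl^{-1/2}\|g_l\|_2$, and the first is $k$ times the centered sample mean of $g_1$.

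\begin{lemma}\label{lem:hoeff}
For $1\le k\le L+1$, $\widehat e_k(u)$ is a $U$-statistic with mean $e_k(Q_u)$. Its Hoeffding terms $E_{k,1},\ldots,E_{k,k}$ satisfy
\[
\sum_{k=1}^{L+1}\sqrt{k!}\sum_{l=l_0}^k\|E_{k,l}\|_2\le C\tau^{l_0},\qquad l_0=1,2 .
\]
The same statements hold with $a_i=b_i=x_i$.
\end{lemma}

\begin{proof}
The matrices $\sum_ia_ib_i^\top$ and $(b_i^\top a_j)_{i,j\le n}$ have the same nonzero eigenvalues, and $e_k$ is the sum of the principal minors of order $k$. Thus $\widehat e_k(u)$ is the $U$-statistic with kernel $g=\det(b_i^\top a_j)_{i,j\le k}/k!$.

By the expansion into cycles, $g$ is linear in each $K_i$. Hence $g_l$ is obtained by replacing $K_{l+1},\ldots,K_k$ with their mean $Q_u$. Write its spectral decomposition as $Q_u=\sum_t\theta_tv_tv_t^\top$, and expand by linearity. Terms with a repeated $v_t$ vanish, because the determinant then has two equal rows. In the other terms the block $(v_t^\top v_{t'})$ is an identity matrix. Taking its Schur complement gives
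\begin{equation}\label{eq:gl}
g_l=\frac{(k-l)!}{k!}\sum_{|J|=k-l}\Big(\prod_{t\in J}\theta_t\Big)\det(b_i^\top\Pi_Ja_j)_{i,j\le l},\qquad
\Pi_J=I-\sum_{t\in J}v_tv_t^\top .
\end{equation}
For $l=0$ this says that $\E g=e_k(Q_u)$. For $l\ge1$, Lemma \ref{lem:cycle}, the bound (\ref{eq:ek}) and $\binom nl\ge(n/l)^l$ yield
\[
\|E_{k,l}\|_2\le e_{k-l}(Q_u)(C\kappa)^{l/2}\binom nl^{-1/2}\le\frac{C^{k-l}}{(k-l)!}(C\sqrt l\,\tau)^l .
\]
Since $k!\le2^k(k-l)!\,l^l$, the sum in the lemma is at most
\[
\Big(\sum_{j\ge0}\frac{C^j}{\sqrt{j!}}\Big)\sum_{l=l_0}^{L+1}(Cl\tau)^l .
\]
For $l\le L+1$ we have $\tau\le e^{-L}\le e^{1-l}$. The last sum is therefore at most
\[
\tau^{l_0}\sum_{l\ge l_0}(Cl)^le^{-(l-1)(l-l_0)},
\]
and this series converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
(a) Let a random vector $y$ have mean $\bar y$ and second-moment matrix $Q$. Let $Q^+$ be the second-moment matrix of $(y,1)$. With $\Delta(z)=\bar y^\top\operatorname{adj}(I-zQ)\bar y$,
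\begin{align*}
\det(I-zQ^+)&=(1-z)\det(I-zQ)-z^2\Delta(z),\\
\det\{I-z\Cov(y)\}&=\det(I-zQ)+z\Delta(z).
\end{align*}
Eliminating $\Delta$ and comparing coefficients gives
\begin{equation}\label{eq:center}
e_k\{\Cov(y)\}=e_{k+1}(Q^+)-e_{k+1}(Q).
\end{equation}
Thus $\E\widehat c_{k,f}=c^{\mathcal S}_{k,f}$ for $k\le L$. By Lemma \ref{lem:hoeff} with $l_0=1$, these indices contribute at most $C\tau$ to $\E\|\widehat c-c^{\mathcal S}\|_*$. By (\ref{eq:ek}), the other indices contribute at most a constant times
\begin{equation}\label{eq:tail}
\sum_{k>L}\frac{C^k}{\sqrt{k!}}\le e^{-2(L+1)}\sum_{k\ge0}\frac{(e^2C)^k}{\sqrt{k!}}\le C\tau^2 .
\end{equation}

(b) The covariance operator of $(\mathrm GZ,f^\top T)$ is a compression of $V_f$. By the min--max principle, its ordered eigenvalues are at most those of $V_f$. The differences sum to $\E\|(I-\mathrm G)(Z-\mu)\|^2\le\delta$. Changing the eigenvalues one at a time gives
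\begin{equation}\label{eq:bias}
0\le e_k(V_f)-c^{\mathcal S}_{k,f}\le\delta\,e_{k-1}(V_f)\le\delta\,C^{k-1}/(k-1)! .
\end{equation}
Multiply by $\sqrt{k!}$ and sum.

(c) We have $\E W_{ik}^2=\E\|Z\|^2+\sigma^2$ and $\E A_i^\top A_i'=\E\|\mathrm GZ\|^2$, so $\E\widehat\delta=\delta$. Apply (\ref{eq:one}) with $\Pi$ the projection onto the first $N$ coordinates. Splitting the variance according to $(T,Z)$ gives
\begin{equation}\label{eq:vardelta}
n\Var(\widehat\delta)\le\E\|Z-\mathrm GZ\|^4+C(1/r+\sqrt N/r+N/r^2).
\end{equation}
The right side is at most $C\kappa\le Cn\tau^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diag}}

Put
\[
\Delta_h=|\widehat\delta_h-\delta_h|+\|\widehat c_h-c^{\mathcal S_h}\|_*,\qquad F(x)=\sum_{h:\tau_h\le x}\Delta_h .
\]
The tolerances are geometric, so Theorem \ref{thm:error} gives $\E F(x)\le C_0x$ for all $x>0$, with $C_0$ depending only on $M$ and $d$. Let $K=\max(2,6C_0/\alpha)$. By Markov's inequality, each of the bounds
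\[
F(\eta)\le(K-1)\eta,\qquad F(\eta/K)<\eta/2,\qquad F(K\eta)\le K^2\eta
\]
fails with probability at most $\alpha/3$. Suppose that all three hold.

A level attaining $\eta$ has $\tau_h\le\eta$, so $\widehat\eta\le\eta+F(\eta)\le K\eta$. Because of the positive part in its definition, $\widehat\eta\ge\tau_{\widehat h}$. Hence
\[
\eta\le\delta_{\widehat h}+\tau_{\widehat h}\le\widehat\eta+F(\widehat\eta).
\]
If $\widehat\eta\le\eta/K$, the right side would be less than $\eta$. Thus $\widehat\eta>\eta/K$. Finally, $F(\widehat\eta)\le K^2\eta\le K^3\widehat\eta$, and Theorem \ref{thm:error}(b) gives
\[
\|\widehat c_{\widehat h}-c(P)\|_*\le F(\widehat\eta)+C\delta_{\widehat h}\le\{K^3+C(1+K^3)\}\widehat\eta .
\]
Any $C_\alpha$ larger than the constant in braces works. \qed

\subsection{Proof of Theorem \ref{thm:interval}}

On the event of Theorem \ref{thm:diag}, the ball defining $\mathcal I$ contains $c(P)$. By Theorem \ref{thm:rep}, $\vartheta(P)\in\mathcal I$. On the same event, this ball lies within distance $2C_\alpha^2\eta$ of $c(P)$. If $\eta$ is small enough, it is contained in a fixed neighborhood of $c(P)$ on which $\vartheta$ is defined and Lipschitz. The length bound follows. \qed

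\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:upper}

Take $\mathcal S_h$ to be the span of $\mu$ and the $\phi_j$ with $j<4^hr^2$. Given $N\ge0$, let $h\ge0$ be the least integer with $4^hr^2\ge N+1$. Then
\[
\delta_h\le\sum_{j>N}\lambda_j+\sigma^2-\sigma_0^2,\qquad
\tau_h\le\frac2{\sqrt n}+\frac2r\sqrt{\frac Nn}.
\]
If $\tau_h\le1$, this level is one of the candidates and $\eta\le\delta_h+\tau_h$. Otherwise $\eta\le\delta_0+\tau_0\le C\le C\tau_h$. Taking the infimum over $N$ gives $\eta\le C\eta^*_{n,r}(P)$. Now apply Theorem \ref{thm:interval}. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

In this proof, constants may depend on $P$, $\vartheta$, $M$ and $\alpha$. The number $a\in(0,1/2]$ is a sufficiently small constant of this kind. We work on one fixed probability space carrying $(T,Z)$ and a further sequence of independent standard normal variables.

\smallskip\noindent\emph{Step 1: Reduction to testing, and the root-$n$ term.}
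Put $\epsilon_0=1/4-\alpha$. Consider a mixture of sample distributions under laws $P'\in\mathcal P$ with $|\vartheta(P')-\vartheta(P)|\ge\ell$. Suppose that it is within total variation distance $\epsilon_0$ of the sample distribution under $P$. Under $P$, an honest interval contains $\vartheta(P)$ with probability at least $1-\alpha$. It contains a point at distance at least $\ell$ from $\vartheta(P)$ with probability at least $1-\alpha-\epsilon_0$. Since $1-2\alpha-\epsilon_0>1/2$, it follows that $\mathcal L_{n,r}(P)\ge\ell$.

We first use a single alternative.
\begin{itemize}
\item If $\vartheta$ is the $b$th coordinate of $\beta_0$, replace $Y$ by $Y+an^{-1/2}X_b$.
\item If $\vartheta=\gamma_{0j}^2$, replace $Y$ by $Y+an^{-1/2}U_j$.
\item If $\vartheta=\lambda_j$, write $(T,Z)$ as $U_j$ times a fixed element plus a remainder independent of $U_j$, and multiply $U_j$ by $1+an^{-1/2}$.
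\end{itemize}
For small $a$, each alternative lies in $\mathcal P$ and moves $\vartheta$ by at least a constant times $an^{-1/2}$. Its Kullback--Leibler divergence from $P$ is at most $Ca^2/n$ per subject, even for complete data. In the first two cases this uses $\Var(Y\mid X,Z)>0$. Pinsker's inequality now gives
\begin{equation}\label{eq:param}
\mathcal L_{n,r}(P)\gtrsim n^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 2: A removable part of the tail.}
Put $\rho=1/(r\sqrt n)$. For a nonincreasing summable sequence $y$ of nonnegative numbers, let
\[
\omega(y)=\inf_{N\ge0}\Big(\sum_{k>N}y_k+\rho\sqrt N\Big).
\]
Let $Z^\circ=Z-\E(Z\mid T,U_1,\ldots,U_m)$, with Karhunen--Lo\`eve expansion $\sum_k(\lambda_k^\circ)^{1/2}U_k^\circ\phi_k^\circ$. It is independent of $(T,U_1,\ldots,U_m)$ and orthogonal to $\phi_1,\ldots,\phi_m$. Its covariance differs from $V$ by an operator of rank at most $q=d+1+m$. Hence $\lambda_{k+q}\le\lambda_k^\circ$, and
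\begin{equation}\label{eq:omega}
\omega(\lambda)\le\omega(\lambda^\circ)+\rho\sqrt q .
\end{equation}

There are numbers $0\le x_k\le\lambda_k^\circ$, finitely many of them nonzero, with
\begin{equation}\label{eq:xk}
\sum_kx_k^2\le\rho^2,\qquad\sum_kx_k\ge\omega(\lambda^\circ)/3 .
\end{equation}
Indeed, if $\sum_k(\lambda_k^\circ)^2\le\rho^2$, start from $x_k=\lambda_k^\circ$, whose sum is at least $\omega(\lambda^\circ)$. Otherwise start from $x_k=\min(\lambda_k^\circ,\xi)$, with $\xi>0$ chosen so that $\sum_kx_k^2=\rho^2$. Let $N=\#\{k:\lambda_k^\circ>\xi\}$ and $\Lambda=\sum_{k>N}\lambda_k^\circ$. Then $\rho^2N\le N^2\xi^2+N\xi\Lambda\le(N\xi+\Lambda)^2$, so
\[
\omega(\lambda^\circ)\le\Lambda+\rho\sqrt N\le2(N\xi+\Lambda)=2\sum_kx_k .
\]
In either case, keeping sufficiently many terms gives (\ref{eq:xk}).

With $\theta_k=ax_k/\lambda_k^\circ$ and new independent standard normal variables $U_k'$, define
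\[
Z^{(2)}=\sum_{k:x_k>0}\sqrt{ax_k}\,\big(\sqrt{\theta_k}\,U_k^\circ+\sqrt{1-\theta_k}\,U_k'\big)\phi_k^\circ,\qquad Z^{(1)}=Z-Z^{(2)} .
\]
The $k$th coefficient of $Z^{(2)}$ has variance $ax_k$, which equals its covariance with the $k$th coefficient of $Z^\circ$. Therefore $Z^{(2)}$ is independent of $(T,Z^{(1)})$. Its covariance kernel
\[
V_2(s,s')=a\sum_kx_k\phi_k^\circ(s)\phi_k^\circ(s')
\]
satisfies $\|V_2\|_F\le a\rho$, and $V_2\phi_j=0$ for $j\le m$. The covariance of $Z^{(1)}$ is $V-V_2\preceq V$. Consequently $Z^{(1)}$ has the same first $m$ eigenvalues and scores as $Z$.

\smallskip\noindent\emph{Step 3: The alternatives.}
Set
\[
v(s)=V_2(s,s)+a(\sigma^2-\sigma_0^2),\qquad t=\int v\,d\nu=a\Big(\sum_kx_k+\sigma^2-\sigma_0^2\Big).
\]
Then $v\le C$ almost everywhere, and $t\le Ca$. By (\ref{eq:omega}) and (\ref{eq:xk}),
\[
\eta^*_{n,r}(P)\le(1+\sqrt q)n^{-1/2}+3t/a .
\]
In view of (\ref{eq:param}), it remains to prove $\mathcal L_{n,r}(P)\gtrsim t$ when $t>0$.

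Let $\mathcal G$ be the closed linear span of the scores $U_k$ and the coordinates of $T^c=T-\E T$. Let $\chi\in\mathcal G$ be a standard normal variable, to be chosen in Step 5 independently of $a$, $n$ and $r$. Put $\upsilon=\operatorname{sign}(\chi)$. As $\nu$ is nonatomic, we can partition $\Omega$ into cells $\Omega_1,\ldots,\Omega_J$ of measure $1/J$. Let $g_1,\ldots,g_J$ be new independent standard normal variables. For a fixed sign vector $\zeta\in\{-1,1\}^J$, define
\[
Z_\zeta=Z^{(1)}+H_\zeta,\qquad H_\zeta(s)=\upsilon\,\zeta_l\,|g_l|\sqrt{v(s)}\quad\text{for }s\in\Omega_l .
\]
Let $P_\zeta$ be the law of $(T,Z_\zeta)$ together with Gaussian noise of variance $\sigma^2-a(\sigma^2-\sigma_0^2)$. The vector $\zeta$ is common to all subjects, whereas each subject has its own $\upsilon$ and $g_l$.

This law satisfies (A2). The variables $Z^{(1)}(s)\pm Z^{(2)}(s)$ have the same distribution, so $\|Z^{(1)}(s)\|_6$ and $\|Z^{(2)}(s)\|_6$ are at most $\|Z(s)\|_6\le M/3$. By Gaussianity,
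\[
\|H_\zeta(s)\|_6\le\|Z^{(2)}(s)\|_6+\|\varepsilon\|_6\le2M/3 .
\]
Hence $P_\zeta$ also satisfies (A1).

\smallskip\noindent\emph{Step 4: The alternatives are undetectable.}
Draw $\zeta$ uniformly. With probability at least $1-(nr)^2/J$, the $nr$ locations lie in distinct cells. On this event every measurement involves a different $\zeta_l$. Given the locations and all $(T_i,Z_i^{(1)},\upsilon_i)$, the sampled values of $H_\zeta$ are then independent $N\{0,v(S_{ik})\}$ variables. The mixture is therefore within total variation distance $(nr)^2/J$ of the experiment in which $W_{ik}$ equals $Z_i^{(1)}(S_{ik})$ plus independent centered Gaussian noise of variance $\sigma^2+V_2(S_{ik},S_{ik})$.

Compare this experiment with $P$, for one subject and conditionally on $T$, $Z^{(1)}$ and the locations. The two measurement vectors are Gaussian with the same mean. Under $P$ the covariance matrix is $\Xi_0=\sigma^2I+\{V_2(S_k,S_{k'})\}_{k,k'\le r}$. In the other experiment it is the diagonal part $\Xi_1$ of $\Xi_0$. Both are bounded below by $\sigma^2I$. The sum of the two Kullback--Leibler divergences is
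\[
\frac12\tr\{\Xi_1^{-1}(\Xi_0-\Xi_1)\Xi_0^{-1}(\Xi_0-\Xi_1)\}\le\frac1{2\sigma^4}\sum_{k\ne k'}V_2(S_k,S_{k'})^2 .
\]
The right side has expectation at most $r^2\|V_2\|_F^2/(2\sigma^4)\le a^2/(2n\sigma^4)$. Sum over subjects and apply Pinsker's inequality. The total variation distance between the mixture and the sample distribution under $P$ is at most
\begin{equation}\label{eq:tv}
a/(2\sigma^2)+(nr)^2/J .
\end{equation}

\smallskip\noindent\emph{Step 5: A direction in which the target moves.}
For square-integrable random variables, write $(y,y')=\E(yy')$, and let $y\otimes y'$ be the operator $y''\mapsto(y',y'')y$. To the process $Z$ associate the operator
\[
\mathcal K_0:\ y\mapsto\big\langle Z-\mu,\ \E\{y(Z-\mu)\}\big\rangle,\qquad\text{so that}\quad\mathcal K_0=\sum_k\lambda_kU_k\otimes U_k .
\]
Define $\mathcal K_1$ and $\mathcal K_\zeta$ in the same way from $Z^{(1)}$ and $Z_\zeta$. Both processes have mean $\mu$.

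With $T$ held fixed, (\ref{eq:coef}) expresses $\vartheta$ smoothly through $\lambda_j$ and $(T^c,U_j)$ for $j\le m$. These eigenvalues are simple and isolated. Hence $\vartheta$ extends to a continuously differentiable function $\vartheta(\mathcal K)$ of self-adjoint operators in an operator-norm neighborhood of $\mathcal K_0$, on which (A3) persists. Let $R_j$ equal $(\lambda_j-\mathcal K_0)^{-1}$ on $U_j^\perp$ and vanish on $U_j$. By first-order perturbation theory (Kato, 1995), the derivatives at $\mathcal K_0$ in the direction $y\otimes y$ are
\begin{equation}\label{eq:pert}
\dot\lambda_j=(y,U_j)^2,\qquad\dot U_j=(y,U_j)R_jy,\qquad(T^c,\dot U_j)=(y,U_j)(y,R_jT^c).
\end{equation}
The operator $R_j$ maps $\mathcal G$ into itself, and $(\upsilon,y)=\sqrt{2/\pi}\,(\chi,y)$ for $y\in\mathcal G$. By (\ref{eq:pert}), the derivative $\dot\vartheta$ in the direction $\upsilon\otimes\upsilon$ is $2/\pi$ times the derivative in the direction $\chi\otimes\chi$. We now choose $\chi$ so that the latter is nonzero.

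If $\vartheta$ is $\lambda_j$ or $\gamma_{0j}^2$, take $\chi=U_j$. This direction changes $\lambda_j$ and leaves all eigenvectors fixed. The derivative is $1$ or $-\gamma_{0j}^2/\lambda_j$, respectively.

If $\vartheta$ is the $b$th coordinate of $\beta_0$, choose $j\le m$ with $\gamma_{0j}\ne0$. Let $\Pi=\sum_{k\le m}U_k\otimes U_k$. Let $\widetilde Y$ and $\widetilde X$ be the centered versions of $Y-\beta_0^\top X$ and of the $b$th coordinate of $\Gamma_{XX}^{-1}X$. The entries of $\Gamma$ are $(T_k^c,(I-\Pi)T_{k'}^c)$. Differentiating $\beta_0=\Gamma_{XX}^{-1}\Gamma_{XY}$ therefore shows that the derivative of $\vartheta$ is $-(\widetilde X,\dot\Pi\widetilde Y)$. Put
\[
y_0=(I-\Pi)\{(\widetilde X,U_j)\widetilde Y+(\widetilde Y,U_j)\widetilde X\}.
\]
By (A3) and (A4), $\Gamma$ is positive definite, so $(I-\Pi)\widetilde X$ and $(I-\Pi)\widetilde Y$ are linearly independent. Since $(\widetilde Y,U_j)=\lambda_j^{1/2}\gamma_{0j}\ne0$, we have $y_0\ne0$. Take $\chi=(U_j+y_0/\|y_0\|_2)/\sqrt2$. In the direction $\chi\otimes\chi$, (\ref{eq:pert}) gives $\dot U_j=R_jy_0/(2\|y_0\|_2)$ and $\dot U_k=0$ for the other $k\le m$. Thus $\dot\Pi=U_j\otimes\dot U_j+\dot U_j\otimes U_j$, and
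\[
(\widetilde X,\dot\Pi\widetilde Y)=\frac{(y_0,R_jy_0)}{2\|y_0\|_2}\ge\frac{\|y_0\|_2}{2\lambda_j}>0 .
\]
The inequality holds because the spectrum of $\mathcal K_0$ on the range of $I-\Pi$ lies in $[0,\lambda_{m+1}]$. In all cases, $\dot\vartheta\ne0$.

\smallskip\noindent\emph{Step 6: The size of the shift.}
By Step 2, $\vartheta(\mathcal K_1)=\vartheta(\mathcal K_0)=\vartheta(P)$. The operator $\mathcal K_0$ is the product of the map $\varphi\mapsto\langle Z-\mu,\varphi\rangle$ and its adjoint. Replacing $Z$ by $Z^{(1)}$ changes this map by $\|V_2\|^{1/2}\le\sqrt a$ in operator norm. Hence $\|\mathcal K_1-\mathcal K_0\|\le2\sqrt{a\lambda_1}$.

Put $\mathcal K^*=\mathcal K_1+(2t/\pi)\,\upsilon\otimes\upsilon$. The segment from $\mathcal K_1$ to $\mathcal K^*$ lies within distance $C\sqrt a$ of $\mathcal K_0$, uniformly in $n$, $r$ and $\sigma_0$. For small $a$, the directional derivative along it differs from $\dot\vartheta$ by at most $|\dot\vartheta|/2$. Therefore
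\begin{equation}\label{eq:shift}
|\vartheta(\mathcal K^*)-\vartheta(P)|\ge|\dot\vartheta|\,t/\pi .
\end{equation}

Let a prime denote an independent copy with the same $\zeta$, and let $v_l=\int_{\Omega_l}v\,d\nu\le C/J$. The integral kernel of $\mathcal K_\zeta-\mathcal K^*$ is
\[
\langle Z^{(1)}-\mu,H_\zeta'\rangle+\langle H_\zeta,Z^{(1)\prime}-\mu\rangle+\upsilon\upsilon'\sum_{l=1}^Jv_l\big(|g_l||g_l'|-2/\pi\big).
\]
The last term has second moment at most $\sum_lv_l^2\le C/J$. After averaging over $\zeta$, each of the first two has second moment
\[
\sum_{l=1}^J\E\Big\{\int_{\Omega_l}(Z^{(1)}-\mu)\sqrt v\,d\nu\Big\}^2\le\max_lv_l\cdot\E\|Z^{(1)}-\mu\|^2\le C/J .
\]
Thus the average of $\|\mathcal K_\zeta-\mathcal K^*\|_F^2$ over $\zeta$ is at most $C/J$.

Fix $a$ small enough for the preceding steps and so that $a/(2\sigma^2)\le\epsilon_0/2$. For given $n$ and $r$, let $J\to\infty$. By (\ref{eq:shift}) and continuity, a fraction of the sign vectors tending to one satisfy
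\[
P_\zeta\in\mathcal P\qquad\text{and}\qquad|\vartheta(P_\zeta)-\vartheta(P)|\ge|\dot\vartheta|\,t/4 .
\]
Restricting the mixture to these vectors changes it by $o(1)$ in total variation. By (\ref{eq:tv}), the criterion of Step 1 applies for large $J$. We conclude that $\mathcal L_{n,r}(P)\ge|\dot\vartheta|\,t/4$, as required. \qed

\subsection{Proofs of Corollaries \ref{cor:phase} and \ref{cor:adapt}}

When $\sigma=\sigma_0$, summability of the eigenvalues gives $\eta^*_{n,r}(P)\to0$ uniformly in $r\ge2$. By Theorem \ref{thm:main}, $\mathcal L_{n,r}(P)\asymp n^{-1/2}+\omega(\lambda)$ for large $n$, with $\omega$ and $\rho=1/(r\sqrt n)$ as in Step 2 above. Now $\omega(\lambda)=O(n^{-1/2})$ exactly when there is $N=O(r^2)$ with $\sum_{j>N}\lambda_j=O(n^{-1/2})$. This is the stated equivalence, and (i) follows.

In case (ii), $\omega(\lambda)\asymp\inf_N(e^{-pN}+\rho\sqrt N)\asymp\rho\sqrt{\log(1/\rho)}$, and $r^{-1}\sqrt{\log r}$ is bounded. In case (iii), $\omega(\lambda)\asymp\inf_{N\ge1}(N^{1-p}+\rho\sqrt N)\asymp\rho^{(2p-2)/(2p-1)}$. This proves Corollary \ref{cor:phase}.

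For Corollary \ref{cor:adapt}, the choice of $h$ in Section \ref{sec:upper} gives
\[
\eta\le C\Big\{n^{-1/2}+\inf_{N\ge1}\big(\E\|Z-\mathrm G_NZ\|^2+\rho\sqrt N\big)\Big\}\lesssim n^{-1/2}+\rho^{(2p-2)/(2p-1)} .
\]
The right side tends to zero uniformly in $r$, so Theorem \ref{thm:interval} applies for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Put $q_n=\sqrt N/r$, and take $n$ so large that $q_n\le1$ and $t_n\le1$. We first show that
\begin{equation}\label{eq:equiv}
\E\|\widehat c-\widetilde c\|_*\le C\big(\delta+\sqrt{q_n/n}+1/n\big).
\end{equation}
Fix $u$. Let $\check e_k$ be the statistic of Stage 2 computed with $a_i=b_i=x_i$. Let $\widetilde e_k$ and $\widetilde e_k^{\,\mathcal S}$ be the values of $e_k$ at the empirical second-moment operators of $(Z_i,u_i)$ and $(\mathrm GZ_i,u_i)$. The identity (\ref{eq:center}) also applies to the empirical distribution. It therefore suffices to bound $\sum_{k\le L+1}\sqrt{k!}\,\E|\widehat e_k-\widetilde e_k|$ and $\sum_{k>L+1}\sqrt{k!}\,\E\widetilde e_k$. We do so in three comparisons.

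First, $\widehat e_k$ and $\check e_k$ have the same mean. By Lemma \ref{lem:hoeff} with $l_0=2$, their Hoeffding terms of order at least two contribute at most $C/n$ in total. By (\ref{eq:gl}), their first-order terms differ by
\[
\sum_{|J|=k-1}\Big(\prod_{t\in J}\theta_t\Big)\frac1n\sum_{i=1}^n\big(b_i^\top\Pi_Ja_i-x_i^\top\Pi_Jx_i\big).
\]
The summands are centered, so (\ref{eq:one}) bounds the $L^2$ norm by $Ce_{k-1}(Q_u)\sqrt{q_n/n}$. These terms contribute at most $C\sqrt{q_n/n}$.

Second, $\widetilde e_k^{\,\mathcal S}=n^{-k}(n)_k\,\check e_k$ and $\check e_k\ge0$. Thus $\E|\check e_k-\widetilde e_k^{\,\mathcal S}|\le k^2e_k(Q_u)/n$, which contributes at most $C/n$.

Third, let $Q_u^{\mathcal H}$ be the second-moment operator of $(Z,u)$. Unbiasedness on increasing finite-dimensional subspaces and monotone convergence give $\E\widetilde e_k=n^{-k}(n)_k\,e_k(Q_u^{\mathcal H})$, where $(n)_k=0$ for $k>n$. Since compression decreases $e_k$, the argument for (\ref{eq:bias}) yields
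\[
\E|\widetilde e_k-\widetilde e_k^{\,\mathcal S}|\le e_k(Q_u^{\mathcal H})-e_k(Q_u)\le\delta\,C^{k-1}/(k-1)! .
\]
This contributes at most $C\delta$. Also $\E\widetilde e_k\le C^k/k!$, so by (\ref{eq:tail}) the indices $k>L+1$ contribute at most $C/n$. This proves (\ref{eq:equiv}).

By the Cauchy--Schwarz inequality, $\E\|Z-\mathrm GZ\|^4\le\delta^{1/2}(\E\|Z\|^6)^{1/2}$. Hence (\ref{eq:vardelta}) gives $n\Var(\widehat\delta)\le C(\delta^{1/2}+q_n)$.

If $\sqrt n\,\delta\ge2t_n$, Chebyshev's inequality bounds the probability of passing by
\[
\frac{4\Var(\widehat\delta)}{\delta^2}\le C\big(n^{-1/4}t_n^{-3/2}+q_nt_n^{-2}\big)\to0 .
\]
If $\sqrt n\,\delta<2t_n$, then (\ref{eq:equiv}) gives
\[
\sqrt n\,\E\|\widehat c-\widetilde c\|_*\le C(t_n+\sqrt{q_n}+n^{-1/2})\to0 .
\]
Both bounds are uniform over $\mathcal P$, which proves the first assertion of (a). In the second case, Theorem \ref{thm:error} and (\ref{eq:equiv}) also show that $\widehat c$ and $\widetilde c$ converge to $c(P)$ in probability. For fixed $P$, Theorem \ref{thm:rep} then gives the assertion for $\widehat\vartheta-\widetilde\vartheta$.

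Finally, if $\sqrt n\,\delta\le t_n/2$, the probability that the diagnostic fails is at most
\[
4n\Var(\widehat\delta)/t_n^2\le Ct_n^{-2}(n^{-1/4}+q_n)\to0 .
\]
Together with (a), this proves (b). \qed

\end{document}
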